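# On the length of the accessibility test for sampled nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that exact sampling limits the number of steps that a nonlinear system may need to become accessible. The systems considered are analytic, with complete vector fields and an open connected input set. If such a system of dimension $n$ is strongly accessible from $x_0$, then any $n(n+1)/2$ prescribed sampling instants in a short enough initial interval make it accessible from $x_0$. The interval depends on the system and on $x_0$, but the number of instants depends on $n$ only. Under periodic sampling, $n(n+1)/2$ steps therefore suffice from $x_0$ for all periods outside a discrete set. For arbitrary instants the bound cannot in general be lowered to $n$, and for Euler discretization no bound in terms of $n$ exists. Two tests valid for all states at once are also given. One uses almost any $n+1$ periods, with $n(n+1)/2$ steps for each. The other uses almost any $2n$ nonuniform instants, and the number $2n$ is optimal.

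## I. Introduction

A discrete-time system is accessible from a state if the states attainable from it fill an open set. For a linear system of dimension $n$ this is decided in $n$ steps. Sarafrazi, Pawluszewicz, Bartosiewicz and Kotta [1] proved that a finite number of steps, the accessibility index $r^*$, also suffices for rational systems and for analytic systems on compact semianalytic sets. They observed that $r^*$ may be much larger than $n$.

Many discrete-time models, including one of the examples in [1], come from differential equations. It is therefore natural to ask whether a continuous-time plant under sampled control can show such long delays. The answer depends on how the model is obtained.

**Example 1.** Fix an integer $K\ge2$ and consider
$$\dot x=\begin{pmatrix}1\\2x_1\end{pmatrix}+q(x)u,\qquad q(x)=e^{-|x|^2}\prod_{j=1}^{K-1}\big(jx_2-(j-1)x_1^2\big),$$
with $x,u\in\mathbb R^2$ and $x(0)=0$. As long as $q$ vanishes, the Euler model with step $T$ visits the points $x(k)=(kT,k(k-1)T^2)$. There the $j$th factor of $q$ equals $k(k-j)T^2$. So for every $T>0$ the Euler model first becomes accessible at step $K+1$. On the other hand, $q$ is positive along the true trajectory $(t,t^2)$ for $t>0$. The input Jacobian of the exactly sampled model at $u=0$ is triangular, with diagonal entries $\int_0^Tq(t,t^2)\,dt>0$. That model is accessible in one step.

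The question of this paper is whether, under exact sampling, the number of steps needed from a given state can be bounded in terms of $n$ alone. We prove that it can, provided that the sampling is fast enough for that state (Theorem 9). The bound $n(n+1)/2$ does not involve the degree of the system, the depth of the Lie brackets needed at the state, or the spacing of the instants. We then examine which bounds hold for all states simultaneously.

Sampling of linear systems was studied by Kalman, Ho and Narendra [2]; see [3] for nonuniform instants. Sontag and Sussmann [4] and Jakubczyk and Sontag [5] showed that strong accessibility survives fast sampling. Bourdin and Trélat [6] studied reachability of a target under fine partitions. These nonlinear results do not bound the number of steps in terms of $n$. The classical constructions of open attainable sets [7], [8] use few constant pieces, but their switching times are free variables, whereas a sampler prescribes them. Bounds in terms of $n$ are available at generic states [1], and a finite criterion at equilibria of polynomial systems was given in [9]. The bracket depths required by finite continuous-time tests depend on the system [10]. We know of no earlier bound in terms of $n$ for prescribed instants and an arbitrary initial state.

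Three of our tools are borrowed. They are graded approximation along a trajectory [11], [12], the Rolle argument behind Descartes' rule of signs, and the dimension count used by Sontag for identification [13]. The new step is Lemma 8. A long delay produces a polynomial of unknown degree that is preserved by several consecutive steps. The lemma turns this fact into a count of zeros in a function space of dimension at most $n$.

Section II fixes the notation. Section III develops criteria for a triangular model of the system. Section IV contains the bounds and the examples that limit them. The model is constructed in the Appendix.

## II. Preliminaries

Consider the system
$$\dot x=f(x,u),\qquad x\in X\subseteq\mathbb R^n,\quad u\in U\subseteq\mathbb R^m.\tag{1}$$
Throughout, $X$ is open, $U$ is open and connected, $f$ is real analytic, and every vector field $f_u=f(\cdot,u)$ is complete. After a translation, $0\in U$. The flow of $f_u$ is written $e^{tf_u}$.

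A *grid* is a sequence $\tau=(t_1,\dots,t_k)$ of instants with $0=t_0<t_1<\dots<t_k$. Holding the input at $u_j$ on $[t_{j-1},t_j)$ gives the end-point map
$$\Phi_x^\tau(\mathbf u)=e^{(t_k-t_{k-1})f_{u_k}}\circ\dots\circ e^{t_1f_{u_1}}(x),\qquad\mathbf u\in U^k.$$
Let $\rho(x,\tau)$ be the maximal rank of $\partial\Phi^\tau_x/\partial\mathbf u$. For the empty grid it is $0$.

**Definition 2.** The system (1) is *accessible from $x$ on $\tau$* if $\Phi_x^\tau(U^k)$ has nonempty interior.

By Sard's theorem and the submersion theorem, this is equivalent to $\rho(x,\tau)=n$. Two properties of the rank will be used.

* **(R1)** Adding an instant to a grid does not decrease $\rho$. If the instant splits an interval, use equal inputs on both parts. If it comes last, the old map is composed with a diffeomorphism.
* **(R2)** If the instants are affine functions of one real parameter, then $\rho$ takes its largest value outside a set that is finite in every bounded interval. Indeed, for fixed $\mathbf u$ each minor of the Jacobian extends analytically to all real values of the parameter.

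The grids $(T,2T,\dots,kT)$ correspond to the *sampled system*
$$x^{\langle1\rangle}=e^{Tf_u}(x),\tag{2}$$
where $\langle1\rangle$ denotes the forward shift.

**Definition 3** ([1]). Let $S_k(T)$ be the set of states from which (2) is not accessible in $k$ steps, with $S_0(T)=X$. The *accessibility index* $r^*(T)$ is the supremum of the integers $k$ with $S_{k-1}(T)\ne S_k(T)$.

Let $\mathcal L_0$ be the Lie algebra generated by the fields $\mathrm{ad}_{f_0}^j(f_u-f_0)$, where $j\ge0$ and $u\in U$.

**Proposition 4** ([7]). *Let $t>0$. The set attainable from $x$ at time exactly $t$ with piecewise constant inputs has nonempty interior if and only if $\dim\mathcal L_0(x)=n$. Moreover, $\dim\mathcal L_0$ is constant along trajectories of (1).*

When $\dim\mathcal L_0(x)=n$, the system is *strongly accessible* from $x$. The set of all other states is denoted by $S^*$. From a point of $S^*$ the system is accessible on no grid.

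The substitution $x=e^{tf_0}(z)$ turns (1) into an analytic system
$$\dot z=g(t,z,u),\qquad g(t,z,0)=0,\qquad\partial_t^jg(0,\cdot,u)=\mathrm{ad}_{f_0}^j(f_u-f_0).\tag{3}$$
For constant $u$, its flow from time $0$ to time $t$ is $G_u^t=e^{-tf_0}\circ e^{tf_u}$.

We also need some commutative algebra. For a polynomial map $F$ with values in $\mathbb R^d$, the *ideal of relations* $J=\{P\in\mathbb R[y_1,\dots,y_d]:P\circ F=0\}$ is prime. Its dimension, meaning the Krull dimension of $\mathbb R[y]/J$, is the maximal rank of the Jacobian of $F$. Nested prime ideals of equal dimension coincide, and a prime ideal of dimension $d-1$ is principal. For a polynomial automorphism $\psi$ we write $J\circ\psi=\{P\circ\psi:P\in J\}$.

## III. Accessibility Criteria

In this section $x_0\notin S^*$ is fixed. The first lemma is a form of graded approximation [11], [12] in which inputs and states are rescaled but time is not. The grid is therefore unchanged. The proof is in the Appendix.

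**Lemma 5.** *There is a system*
$$\dot y=\hat g(t,y,u),\qquad y(0)=0,\quad y\in\mathbb R^n,\ u\in\mathbb R^m,\tag{4}$$
*with the following properties.*

*(a) Each $\hat g_i$ is a polynomial in $y_1,\dots,y_{i-1},u$ that vanishes at $u=0$. Its coefficients are analytic in $t\in\mathbb R$.*

*(b) The Taylor coefficients $\hat g_{j,\alpha}$ in $\hat g=\sum t^ju^\alpha\hat g_{j,\alpha}(y)$ generate a Lie algebra of rank $n$ at $y=0$.*

*(c) If (4) is accessible on a grid, then (1) is accessible from $x_0$ on the same grid.*

Let $\psi_u^t$ be the flow of (4) from time $0$ to time $t$ under the constant input $u$. Successive integration shows that this map and its inverse have the form
$$y_i\longmapsto y_i+p_i(t,y_1,\dots,y_{i-1},u).\tag{5}$$
Here $p_i$ is a polynomial in $(y,u)$ with coefficients analytic in $t$ and degree bounded independently of $t$. Also $\psi_0^t=\psi_u^0=\mathrm{id}$. The $l$th step on a grid is the map $\psi_u^{t_l}\circ(\psi_u^{t_{l-1}})^{-1}$. The end-point maps of (4) are thus polynomial, and (R2) applies to them.

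**Lemma 6.** *Let $J\subseteq\mathbb R[y_1,\dots,y_n]$ be an ideal whose elements vanish at $0$. Suppose that $J\circ\psi_u^t=J$ for all $u$ and all $t$ in some interval $(0,\eta)$. Then $J=0$.*

*Proof.* Let $P\in J$, and regard vector fields as derivations. The polynomials $P\circ\psi_u^t$ lie in a finite-dimensional subspace of $J$, and so do their derivatives in $t$. Thus $(\hat g(t,\cdot,u)P)\circ\psi_u^t\in J=J\circ\psi_u^t$, which gives $\hat g(t,\cdot,u)P\in J$. By analyticity, $\hat g_{j,\alpha}P\in J$ for all $j,\alpha$. Hence $J$ is invariant under the Lie algebra in Lemma 5(b).

If $J\neq0$, choose a nonzero $P\in J$ with the least order of vanishing $s\ge1$ at the origin. Some partial derivative $\partial_i$ does not annihilate the lowest homogeneous part of $P$. The Lie algebra contains a field $Y$ with $Y(0)=e_i$. Then $YP\in J$ has order $s-1$, a contradiction. ∎

The next lemma is the classical Rolle argument, made uniform in a parameter.

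**Lemma 7.** *Let $a_1(t,p),\dots,a_d(t,p)$ be analytic on $(-\eta,\eta)\times\Omega_0$, where $\Omega_0$ is an open ball. There are an open ball $\Omega\subseteq\Omega_0$ and $\varepsilon>0$ such that, for each $p\in\Omega$, every real linear combination of $a_1(\cdot,p),\dots,a_d(\cdot,p)$ with $d$ distinct zeros in $(0,\varepsilon)$ vanishes identically.*

*Proof.* We use induction on $d$. There is nothing to prove if $d=0$ or if all $a_i$ vanish. Otherwise write $a_i=t^\nu b_i$, with all $b_i$ analytic and the common exponent $\nu$ as large as possible. After renumbering, $b_1(0,\cdot)\not\equiv0$. After shrinking the ball and $\eta$, the function $b_1$ has no zeros.

Apply the induction hypothesis to the $d-1$ functions $\partial_t(b_i/b_1)$, $i\ge2$, to obtain $\Omega$ and $\varepsilon\le\eta$. Let $p\in\Omega$, and suppose that $\sum c_ia_i$ has $d$ zeros in $(0,\varepsilon)$. Then so has $c_1+\sum_{i\ge2}c_ib_i/b_1$. The derivative of the latter function has $d-1$ zeros there, so it vanishes identically. The function is then constant, and hence zero. ∎

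**Lemma 8.** *For each $d$ with $1\le d\le n$ there is $\varepsilon_d>0$ with the following property. If $P\in\mathbb R[y_1,\dots,y_d]$ and $0\le s_0<\dots<s_d<\varepsilon_d$ satisfy*
$$P\circ\psi_u^{s_0}=\dots=P\circ\psi_u^{s_d}\quad\text{for all }u,\tag{6}$$
*then $P$ is constant.*

*Proof.* The first $d$ equations of (4) form a closed subsystem, whose flow we again denote by $\psi_u^t$. For each input coordinate $u^a$, put
$$Z_a(t,y,u)=\big(D_y\psi_u^t(y)\big)^{-1}\,\frac{\partial\psi_u^t(y)}{\partial u^a}\in\mathbb R^d.$$
Apply Lemma 7 to the $d$ components of $\partial_tZ_a$, with parameter $(y,u)$. This gives a ball $\Omega_a$ and a positive number. Let $\varepsilon_d$ be the least of these $m$ numbers. It depends neither on $P$ nor on the $s_j$.

Let $Q(y,u)$ be the common value in (6), and define
$$\sigma_a(t,y,u)=D_yQ(y,u)\,Z_a(t,y,u)-\frac{\partial Q}{\partial u^a}(y,u).$$
By the chain rule, $\sigma_a$ vanishes at $t=s_0,\dots,s_d$. For fixed $(y,u)$, its derivative $\partial_t\sigma_a=D_yQ\,\partial_tZ_a$ therefore has $d$ zeros in $(0,\varepsilon_d)$. This derivative is a linear combination of the components of $\partial_tZ_a$, with coefficients independent of $t$. So it vanishes identically when $(y,u)\in\Omega_a$. Hence $\sigma_a=0$ for these $(y,u)$, and by analyticity $\sigma_a=0$ everywhere.

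Define $H$ by $H(t,\psi_u^t(y),u)=Q(y,u)$. Differentiating this identity in $y$ and in $u^a$ gives
$$\frac{\partial H}{\partial u^a}(t,\psi_u^t(y),u)=-\sigma_a(t,y,u)=0.$$
Consequently $H(t,z,u)=H(t,z,0)=P(z)$. This means that $P\circ\psi_u^t=Q(\cdot,u)$ for every $t$. Comparison with $t=0$ yields $P\circ\psi_u^t=P$. Lemma 6, applied to the ideal $\langle P-P(0)\rangle$, shows that $P$ is constant. ∎

## IV. Bounds on the Number of Steps

We treat separately a fixed initial state and all initial states at once.

### A. Fixed initial state

**Theorem 9.** *Assume that (1) is strongly accessible from $x_0$. There is $\varepsilon>0$, depending on the system and on $x_0$, such that (1) is accessible from $x_0$ on every grid with at least $n(n+1)/2$ instants in $(0,\varepsilon)$.*

*Proof.* Let $\varepsilon=\min_d\varepsilon_d$ and $k_d=d(d+1)/2$. By (R1) and Lemma 5(c), it suffices to treat (4) on a grid $t_1<\dots<t_{k_n}<\varepsilon$. We show by induction on $d$ that the first $d$ coordinates of $y(t_{k_d})$ are algebraically independent polynomials in the inputs. For $d=0$ the claim is empty. For $d=n$ it says that the end-point map has rank $n$.

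Assume the claim for $d-1$ and put $k=k_{d-1}$, so that $k+d=k_d$. Let $J_l\subseteq\mathbb R[y_1,\dots,y_d]$ be the ideal of relations among the first $d$ coordinates of $y(t_l)$. A zero input leaves the state of (4) fixed, so
$$J_k\supseteq J_{k+1}\supseteq\dots\supseteq J_{k+d}.$$
By the induction hypothesis, $\dim J_k\ge d-1$. Suppose that $J_{k+d}\neq0$. Then all these ideals have dimension $d-1$. They therefore coincide, and equal $\langle P\rangle$ for a nonconstant polynomial $P$.

Fix $u$ and $k<l\le k+d$, and let $\Theta=\psi_u^{t_l}\circ(\psi_u^{t_{l-1}})^{-1}$. Since $P\in J_l$, we have $P\circ\Theta\in J_{l-1}$, so $P$ divides $P\circ\Theta$. The map $\Theta$ has the triangular form (5). Composition with it thus preserves the leading term of every polynomial, including its coefficient, in the lexicographic order with $y_d>\dots>y_1$. It follows that $P\circ\Theta=P$, that is,
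$$P\circ\psi_u^{t_l}=P\circ\psi_u^{t_{l-1}}.$$
So (6) holds at the $d+1$ instants $t_k,\dots,t_{k+d}$. This contradicts Lemma 8. Hence $J_{k+d}=0$, which is the claim for $d$. ∎

In contrast to linear systems, $n$ instants need not be enough, however small they are.

**Example 10.** Let $x=(y_1,y_2,y_3,s)\in\mathbb R^4$ and $u\in\mathbb R$. Put
$$b(s,y)=-12s^5y_1^2+60s^4y_1y_2-105s^3y_2^2,$$
$$P_T(y)=y_3-56T^4y_1^3+180T^3y_1^2y_2-210T^2y_1y_2^2+105Ty_2^3,$$
and $W_s=s\partial_{y_1}+s^2\partial_{y_2}+b\,\partial_{y_3}$. Direct expansion gives
$$W_sP_T=-3s(s-T)(s-2T)\big[4(s^2+3sT+7T^2)y_1^2-20(s+3T)y_1y_2+35y_2^2\big].$$
Thus $W_T$ and $W_{2T}$ preserve the surface $P_T=0$. On the orbit of $W_s$ through $y=0$ we have $y_2=sy_1$, and the bracket becomes $(19s^2-48sT+28T^2)y_1^2$. This orbit therefore lies in the surface when $s=cT$, where $c=(24-2\sqrt{11})/19\in(0,1)$.

Define
$$q(x)=e^{-|x|^2}P_{s/c}(y)\,P_s(y)\,P_{s/2}(y),\qquad W=W_s+q\,\partial_s,\qquad f_u=(e^{uW})_*\partial_s.$$
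The field $W$ is complete, because $q$ is bounded and the other equations are triangular. A step of length $h$ is $e^{uW}\circ e^{h\partial_s}\circ e^{-uW}$.

Start at the origin, where $W=0$, and use the grid $(cT,T,2T)$. The end-point map alternates translations in $s$ with flows of $W$ starting at $s=cT$, $T$ and $2T$. At each of these values, $q$ vanishes on $P_T=0$. So after three steps the state lies on the two-dimensional surface $\{P_T=0,\ s=2T\}$. A fourth step raises the rank by at most one. The system is therefore not accessible from $0$ on $(cT,T,2T,t_4)$, for any $T>0$ and $t_4>2T$.

Nevertheless it is strongly accessible from $0$. Since $f_0=\partial_s$ and $\partial_uf_u|_{u=0}=\partial_sW$, the space $\mathcal L_0(x)$ contains $\partial_s^jW(x)$ for all $j\ge1$. If $y_1\ne0$, then $b$ has degree five in $s$ and $q$ is not a polynomial in $s$. The functions $1,s,s^2,b,q$ of $s$ are then linearly independent, so $\dim\mathcal L_0(x)=4$. Points with $y_1\neq0$ are reached from $0$ at time $cT$, and Proposition 4 applies.

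The linear count is restored on geometric grids. Their attainable sets are nested in two ways, as happens for a time-invariant system started at an equilibrium (compare [9]).

**Theorem 11.** *Assume that (1) is strongly accessible from $x_0$, and let $\gamma>1$. For all sufficiently small $T>0$, the system is accessible from $x_0$ on the grid $(T,\gamma T,\dots,\gamma^{n-1}T)$.*

*Proof.* Again it suffices to treat (4). For $0\le k\le n$, let $J_k(T)\subseteq\mathbb R[y_1,\dots,y_n]$ be the ideal of relations after the first $k$ steps. By (R2), there is $\eta>0$ such that each $\rho_k=\dim J_k(T)$ is constant for $0<T<\gamma\eta$. We have
$$J_{k+1}(T)\subseteq J_k(T),\qquad J_{k+1}(T)\subseteq J_k(\gamma T).$$
For the first inclusion, set the last input to zero. For the second, make the first two inputs equal; when $k=0$ the two inclusions are the same. Since $0=\rho_0\le\rho_1\le\cdots$, it is enough to prove that $\rho_k=\rho_{k+1}$ implies $\rho_k=n$.

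If $\rho_k=\rho_{k+1}$, then $J_k(T)=J_{k+1}(T)=J_k(\gamma T)$ for $0<T<\eta$. Fix $T_0\in(0,\eta)$ and put $J=J_k(T_0)$. For $P\in J$ and fixed inputs, the value of $P$ after $k$ steps is analytic in $T\in\mathbb R$. It vanishes at all the points $T_0\gamma^{-i}$, $i\ge0$, and hence identically. Comparing dimensions, we obtain $J_k(T)=J_{k+1}(T)=J$ for all $T\in(0,\eta)$.

The map $\Theta$ of step $k+1$ thus satisfies $J\circ\Theta\subseteq J$, and equality holds by dimension. If $k=0$, this says that $J\circ\psi_u^T=J$. If $k\ge1$, it says that $J\circ\psi_u^t=J\circ\psi_u^{t/\gamma}$ for $0<t<\gamma^k\eta$. In that case, for $P\in J$, all the polynomials $P\circ\psi_u^{t/\gamma^i}$ belong to $J\circ\psi_u^t$. They have bounded degree and converge to $P$. So $J\subseteq J\circ\psi_u^t$, and equality again holds by dimension.

In both cases Lemma 6 gives $J=0$, that is, $\rho_k=n$. ∎

For periodic sampling, put
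$$N=\min\{n(n+1)/2,\ 2^{n-1}\}.$$

**Theorem 12.** *Assume that (1) is strongly accessible from $x_0$. Then (2) is accessible from $x_0$ in $N$ steps for all $T>0$ outside a set that is finite in every bounded interval. In particular,*
$$S^*=\bigcap_{T>0}S_N(T).$$

*Proof.* For small $T$, Theorem 9 gives accessibility in $n(n+1)/2$ steps. Theorem 11 with $\gamma=2$, together with (R1), gives it in $2^{n-1}$ steps. Now apply (R2). The inclusion $S^*\subseteq S_N(T)$ follows from Proposition 4. ∎

### B. All initial states

The exceptional periods in Theorem 12 depend on $x_0$. This cannot be avoided, since $r^*(T)$ itself has no bound in terms of $n$.

**Example 13.** Let $m=n\ge2$, fix $K\ge1$, and put
$$q(x)=e^{-|x|^2}\prod_{i=2}^n\prod_{j=0}^K(x_1-jx_i),\qquad\Psi_u(x)=x+q(x)u.$$
The gradient of $q$ is bounded, so $\Psi_u$ is a diffeomorphism of $\mathbb R^n$ for $u$ in a small ball $U$. Let $f_u=(\Psi_u)_*\partial_{x_1}$. Then
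$$e^{Tf_u}(x)=\Psi_u\big(\Psi_u^{-1}(x)+Te_1\big),$$
and the input Jacobian at $u=0$ is $(q(x+Te_1)-q(x))I$. The function $q$ is nonconstant on every line parallel to $e_1$, so $S^*=\emptyset$.

Suppose that $x_1=0$ and $x_i=T$ for some $i\ge2$. The points $x+jTe_1$, $0\le j\le K$, are fixed by every $\Psi_u$. The input therefore has no effect during $K$ steps. From $x=(0,T,\dots,T)$ the system becomes accessible at step $K+1$. Hence $r^*(T)\ge K+1$ for every $T>0$. Moreover, for any $n-1$ periods $T_2,\dots,T_n$, the state $(0,T_2,\dots,T_n)$ belongs to all the sets $S_K(T_i)$.

Bounds valid for all states are recovered by using more periods or a nonuniform grid. Both arguments rest on a dimension count of the kind used in [13].

**Lemma 14.** *Let $B$ be a semianalytic subset of an open set in a Euclidean space. Suppose that some coordinate projection $B\to\mathbb R^a$ has countable fibres. Then every coordinate projection of $B$ to a space of dimension greater than $a$ has measure zero.*

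*Proof.* The set $B$ is a countable union of analytic manifolds [14]. By the constant rank theorem, a manifold of dimension greater than $a$ would contain an uncountable part of a fibre. So each has dimension at most $a$, and its image in a space of larger dimension has measure zero. ∎

The sets $S^*$ and $\{(x,\tau):\rho(x,\tau)\le j\}$ are common zero sets of families of analytic functions. On a closed cube finitely many of these functions suffice, because the ring of analytic functions there is Noetherian [15]. Finite Boolean combinations of such sets are therefore semianalytic.

**Theorem 15.** *For a given system (1) and almost every $(T_0,\dots,T_n)\in(0,\infty)^{n+1}$,*
$$S^*=S_N(T_0)\cap\dots\cap S_N(T_n).$$

*Proof.* Let $B$ consist of the points $(x,T_0,\dots,T_n)$ with $x\notin S^*$ and $x\in S_N(T_i)$ for all $i$. By Theorem 12, its projection to $x\in\mathbb R^n$ has countable fibres. By Lemma 14, its projection to the $n+1$ periods has measure zero. ∎

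Example 13 shows that $n-1$ periods do not suffice, whatever function of $n$ replaces $N$.

**Theorem 16.** *For a given system (1) and almost every grid $\tau$ with $2n$ instants, the system is accessible on $\tau$ from every $x\notin S^*$.*

*Proof.* We first prove a claim in the spirit of [8]. Let $x\notin S^*$, and let $\tau$ be a possibly empty grid with $\rho=\rho(x,\tau)<n$. The claim is that appending a step of length $h$ increases the rank for all but countably many $h>0$.

Suppose not. By analyticity, the rank of the extended map is then $\rho$ for every real $h$. Near a point of maximal rank, $\Phi_x^\tau$ is a submersion onto an embedded manifold $V$ of dimension $\rho$. With $G_u^h$ the flow of (3), the map $(z,u)\mapsto G_u^h(z)$ has rank $\rho$ on $V\times U$. Hence the fields
$$Z_a(h,\cdot,u)=(DG_u^h)^{-1}\,\partial G_u^h/\partial u^a$$
are tangent to $V$.

Fix $z_0\in V$. Take $z\in V$ near $z_0$, and $(h,u)$ near zero. The curve $\zeta(s)=(G_{su}^h)^{-1}(z)$, $0\le s\le1$, starts at $z$, stays near $z_0$, and satisfies
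$$\zeta'=-\sum_au^aZ_a(h,\zeta,su).$$
It therefore stays in $V$. Thus $(G_u^h)^{-1}$ maps a neighborhood of $z_0$ in $V$ into $V$. Put $\zeta_1=(G_u^h)^{-1}(z)$ and differentiate $G_u^h(\zeta_1)=z$ in $h$. This gives
$$g(h,z,u)=-DG_u^h(\zeta_1)\,\partial_h\zeta_1\in T_zV.$$
By analyticity and (3), all generators of $\mathcal L_0$ are tangent to $V$ near $z_0$. So $\dim\mathcal L_0(z_0)<n$. Since $z_0$ is attainable from $x$, this contradicts Proposition 4 and proves the claim.

Now parametrize the grids by their step lengths $h_1,\dots,h_{2n}$. Let $B$ be the set of $(x,h_1,\dots,h_{2n})$ with $x\notin S^*$ and final rank less than $n$. Divide $B$ into finitely many semianalytic pieces according to the ranks after each step. On a given piece, the rank increases at a fixed set of at most $n-1$ steps.

Project this piece to $x$ and the lengths of those steps. Once $x$ and the earlier lengths are known, the claim leaves countably many values for each remaining length. The projection thus has countable fibres, and its target has dimension at most $2n-1$. By Lemma 14, the grids occurring in $B$ form a set of measure zero. ∎

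The number $2n$ is optimal for every $n$.

**Example 17.** Let $x=(\theta,y_1,\dots,y_{n-1})\in\mathbb R^n$ and $U=(-\frac14,\frac14)$. Choose an analytic function $\omega$ and a number $\mu>0$ such that
$$\|\nabla\omega\|_1\le\tfrac14\ \text{ on }\mathbb R^n,\qquad\nabla\omega(0)=0,\qquad\nabla\omega(2\pi je_1)=\mu e_j\quad(1\le j\le n).$$
A small multiple of $e^{-|x|^2}$ times an interpolating polynomial has these properties. Put
$$F_u=\partial_\theta+u\sum_{i<n}\cos(i\theta)\,\partial_{y_i},\qquad f_u=\frac{F_u}{1+F_u\omega+u\cos n\theta}.$$
The denominator lies between $\frac12$ and $\frac32$, so $f_u$ is complete. Along trajectories,
$$dy_i=u\cos(i\theta)\,d\theta,\qquad dt=d(\theta+\omega)+u\cos(n\theta)\,d\theta.\tag{7}$$

The system is strongly accessible everywhere. To see this, apply a piecewise constant input while $\theta$ advances by $1$, and then the zero input until $t=2$. The integrals $\int u\cos(i\theta)\,d\theta$, $1\le i\le n$, fill an open set, since the cosines are linearly independent. The functions $(\theta+\omega,y)$ are global coordinates, so by (7) the end points also fill an open set.

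On the other hand, under any constant input the state moves from $x$ to $x+2\pi e_1$ in a time independent of that input. The first $n$ inputs therefore have no effect from $x$ if
$$t_j=2\pi j+\omega(x+2\pi je_1)-\omega(x),\qquad1\le j\le n.$$
The map $x\mapsto(t_1,\dots,t_n)$ has Jacobian $\mu I$ at $0$, so its image contains an open set. A further $n-1$ scalar inputs give rank at most $n-1$. Thus there is a nonempty open set of grids with $2n-1$ instants, each of which fails from some state.

## V. Conclusion

For complete analytic systems with an open connected input set, fast exact sampling cannot produce arbitrarily long delays from a fixed strongly accessible state. Any $n(n+1)/2$ sufficiently small instants give accessibility, and $n$ suffice in a sufficiently small geometric progression of fixed ratio. Longer delays can still arise from Euler discretization, or at periods that are exceptional for the initial state. The latter effect is removed by using almost any $n+1$ periods or almost any $2n$ nonuniform instants.

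The bound $2n$ is sharp. We have not determined the optimal bound in Theorem 9; Example 10 shows only that it exceeds $n$ when $n=4$. Whether $n$ steps always suffice in Theorem 12 is left open for $n\ge3$.

## Appendix

*Proof of Lemma 5.* Expand (3) as $g=\sum t^ju^\alpha g_{j,\alpha}$, where $|\alpha|\ge1$. Give $g_{j,\alpha}$ the weight $|\alpha|$. Let $\mathcal F_v$ be the real span of the iterated brackets of these fields of total weight at most $v$. Then $[\mathcal F_v,\mathcal F_{v'}]\subseteq\mathcal F_{v+v'}$.

A bracket of generators of $\mathcal L_0$, evaluated at $x_0$, is an analytic function of the input values occurring in it. Its Taylor coefficients lie in $\bigcup_v\mathcal F_v(x_0)$. Since $U$ is connected, this union contains $\mathcal L_0(x_0)=\mathbb R^n$. Choose weights $1\le w_1\le\dots\le w_n$ and fields $Y_i\in\mathcal F_{w_i}$ such that, for each $v$, the vectors $Y_i(x_0)$ with $w_i\le v$ form a basis of $\mathcal F_v(x_0)$.

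Introduce local coordinates by $z=e^{y_nY_n}\circ\dots\circ e^{y_1Y_1}(x_0)$. In them $Y_i(0)=e_i$, and every analytic function $\varphi$ satisfies
$$\partial^\beta\varphi(0)=Y_1^{\beta_1}\cdots Y_n^{\beta_n}\varphi(0).\tag{8}$$

We claim that if $A_l\in\mathcal F_{v_l}$, then the functional $\varphi\mapsto A_1\cdots A_p\varphi(0)$ is a linear combination of the functionals (8) with $w\cdot\beta\le\sum v_l$. We use induction on $p$, the case $p=0$ being trivial. Exchanging adjacent factors changes the product by a shorter one of the same total weight, so the factors may be reordered freely. Write each $A_l$ as a constant linear combination of the $Y_i$ with $w_i\le v_l$, plus a field in $\mathcal F_{v_l}$ that vanishes at $0$. A product containing such a vanishing field gives zero once that field is placed first. Every other product can be ordered as in (8). This proves the claim.

Let $A\in\mathcal F_v$. The claim and (8) give $\partial^\beta(Ay_i)(0)=0$ whenever $w\cdot\beta+v<w_i$. Thus the $i$th component of $A$ contains only monomials $y^\beta$ with $w\cdot\beta+v\ge w_i$. Let $A^{(v)}$ consist of the terms for which equality holds. Comparison of weights gives
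$$[A,A']^{(v+v')}=[A^{(v)},A'^{(v')}],\qquad A\in\mathcal F_v,\ A'\in\mathcal F_{v'}.\tag{9}$$

In particular, the expansion of $g_i$ in $(y,u)$ contains only monomials $y^\beta u^\alpha$ with $|\alpha|\ge1$ and $w\cdot\beta+|\alpha|\ge w_i$. Their coefficients are analytic in $t\in\mathbb R$. Define $\hat g_i$ as the finite sum of the terms with equality. These terms involve only variables $y_l$ with $w_l<w_i$, which proves (a).

We have $\hat g_{j,\alpha}=g_{j,\alpha}^{(|\alpha|)}$, and $A^{(v)}=0$ for $A\in\mathcal F_{v-1}$. By (9), each $Y_i^{(w_i)}$ therefore belongs to the Lie algebra generated by the $\hat g_{j,\alpha}$. Its value at $0$ is $e_i$, which proves (b).

Finally, let $\Delta_\lambda y=(\lambda^{w_1}y_1,\dots,\lambda^{w_n}y_n)$. The field $\Delta_\lambda^{-1}g(t,\Delta_\lambda y,\lambda u)$ extends analytically to $\lambda=0$, where it equals $\hat g$. On a given grid its end-point map is $\Delta_\lambda^{-1}E(\lambda\mathbf u)$, where $E$ is $e^{-t_kf_0}\circ\Phi_{x_0}^\tau$ written in the coordinates $y$. Suppose that the end-point map of (4) has rank $n$ at $\mathbf u$. By smooth dependence of solutions on parameters, $E$ has rank $n$ at $\lambda\mathbf u$ for small $\lambda\ne0$. This proves (c). ∎
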